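# Exponential Batch Size Lower Bounds for Deep Backward Dynamic Programming under Monte Carlo and Quasi-Monte Carlo Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang, Xiao and Wang bounded the generalization error of one step of deep backward dynamic programming (DBDP) with batch size $m$. Their rates are $O(m^{-1/2+\varepsilon})$ for Monte Carlo (MC) and $O(m^{-1+\varepsilon})$ for randomized quasi-Monte Carlo (RQMC). We show that transferring these rates to the computed solution costs a factor exponential in the number $N$ of time steps. Fix any dimension and any fully connected tanh architecture with bounded parameters, and minimize all losses globally. For every large $N$ we construct a heat equation with a source term that DBDP solves without error when expectations are exact. The data depend on $N$, but their Lipschitz bounds do not. With MC or RQMC batches of any size $N^p\le m\le e^{cN}$, the error exceeds a fixed positive constant with high probability. Batches of size $e^{CN}$ suffice for the same class of problems. For each such $N$ and $m$ we also construct a nonlinear heat equation on which, with high probability, MC has error $O(1/N)$ while the error of RQMC exceeds a fixed constant.

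## 1. Introduction

Consider the semilinear heat equation

$$
\partial_tu+\mathscr Au+f(t,x,u)=0\ \text{ on }[0,T)\times\mathbb R^d,\qquad u(T,\cdot)=g,\tag{1}
$$

where $\mathscr A=\frac{\sigma^2}{2}\Delta+\mu\sum_k\partial_k$, $\sigma>0$, and $f,g$ are Lipschitz. The task is to compute $u(0,\cdot)$ on a cube $[a,b]^d$. Let $\eta$ be uniform on this cube, let $W$ be an independent Brownian motion, and put $X_t=\eta+\mu t\mathbf 1+\sigma W_t$. Then $u(t,X_t)$ solves a backward stochastic differential equation. The deep backward dynamic programming (DBDP) scheme of Huré, Pham and Warin [1] approximates it by $N$ successive neural network regressions.

Ouyang, Xiao and Wang [2] split the total error of DBDP into scheme, approximation and generalization errors. For a batch of size $m$, they bound the mean generalization error of one step by $O(m^{-1/2+\varepsilon})$ under Monte Carlo (MC) sampling and by $O(m^{-1+\varepsilon})$ under randomized quasi-Monte Carlo (RQMC) sampling. This extends results of [3] for a single regression. They regard the generalization error as the only component affected by sampling, which suggests that moderate batches suffice and that RQMC gives the better solution.

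However, the approximation error in [1, 2] refers to a target built from the previously trained network, so it also depends on the samples. Suppose that the networks are expressive enough for DBDP with exact expectations to make no error at all. Is a batch size polynomial in $N$ then sufficient? Does the more accurate quadrature rule give the more accurate solution?

Several earlier results bear on these questions. Upper bounds for least-squares Monte Carlo over nonconvex classes have constants exponential in the number of steps [4]. The multistep scheme of [5] was designed to reduce error propagation. Tsitsiklis and Van Roy [6] showed that temporal-difference learning can diverge with a specially designed nonlinear approximator. Exponential sample size lower bounds are known for policy evaluation with linear features [7], but they rely on a distribution shift that DBDP does not have. For sampled Bellman recursions without function approximation, Javeed and Milz [8] prove an MC lower bound of order $(N/m)^{1/2}$. We know of no earlier superpolynomial lower bound in $N$ for the batch size of DBDP.

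We answer both questions in the negative, for every fully connected tanh architecture and every dimension. On a class of linear equations that exact training solves perfectly, the batch size beyond which a small fixed accuracy is guaranteed is $e^{\Theta(N)}$ for both sampling methods. On a nonlinear equation, RQMC can fail where MC succeeds with the same networks and batch size. These are worst-case results for global minimization on a uniform grid. The architecture is fixed, and the constants depend on it. The equations depend on $N$, and the nonlinear one also on $m$, with uniformly bounded Lipschitz constants.

The construction uses three known ideas: functions that vanish on the sample [9], alternating projections between manifolds [10], and the effect of curvature on tangent space projections [11]. We combine them to amplify an exponentially small sampling error to a constant, in a way that the sampling errors of later steps cannot disturb.

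Section 2 describes the networks, the scheme and the sampling methods. Section 3 states the bounds on the total error, and Section 4 proves the lower bounds. Section 5 concludes. Three technical proofs are in the appendices.

## 2. Solving the PDE by deep learning

Let $h=T/N$, $t_i=ih$ and $P_hF(x)=\mathbb EF(x+\mu h\mathbf 1+\sigma W_h)$. Write

$$
\|F\|_t^2=\mathbb E|F(X_t)|^2,\qquad \langle F,G\rangle_t=\operatorname{Cov}(F(X_t),G(X_t)),\qquad |F|_t^2=\langle F,F\rangle_t .
$$

Thus $|\cdot|_t$ is a Hilbert norm on functions modulo constants. In both norms, $P_h$ is a contraction from time $t_{i+1}$ to time $t_i$, and it preserves the mean. The density of $X_t$ is bounded below on $[a,b]^d$, uniformly in $t\in[0,T]$. Hence $\|F\|_0\le C\|F\|_t$ and $|F|_0\le C|F|_t$.

The norm $\|\cdot\|_{C^k}$ is the supremum over $\mathbb R^d$ of all derivatives of order at most $k$. Constants may depend on $d,T,\mu,\sigma,a,b$ and the network classes, but never on $N$ or $m$.

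### 2.1. Neural networks

**Definition 1.** Fix $R>0$ and the widths of one or more hidden layers. Let $\mathcal N$ be the class of fully connected networks $\mathbb R^d\to\mathbb R$ with these widths, tanh activations, an affine output layer, and all parameters in $[-R,R]$. Let $\mathcal N'$ be such a class with values in $\mathbb R^d$, possibly with other widths. Let $\mathcal K\supset\mathcal N$ be obtained by dropping the bound on the output layer.

The set $\mathcal K$ is invariant under scalar multiplication and addition of constants. The following inequality, of the type studied in [12], controls its members at every scale.

**Lemma 1.** *For every architecture and every $R$, there are constants $A,C_\alpha$ such that*

$$
|\partial^\alpha V(x)|\le C_\alpha e^{A|x|}\|V\|_0\qquad(V\in\mathcal K,\ x\in\mathbb R^d).
$$

*Proof.* See Appendix A. ∎

We take $A$ large enough to cover the components of $\mathcal N'$ and the set $\mathcal K-\mathcal K$, whose members are networks of twice the width. Lemma 1 and Dynkin's formula give, for $F,G\in\mathcal K-\mathcal K$,

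$$
|F|_t\le C|F|_0,\qquad |P_hF-F|_t\le Ch|F|_0,\qquad |\langle F,G\rangle_t-\langle F,G\rangle_s|\le C|t-s|\,|F|_0|G|_0 .\tag{2}
$$

By taking limits of difference quotients, (2) also holds for derivatives of networks with respect to their parameters.

### 2.2. The DBDP scheme

Set $\widehat U_N=g$. For $i=N-1,\dots,0$, the loss of a pair $(U,Z)\in\mathcal N\times\mathcal N'$ is

$$
L_i(U,Z)=\mathbb E\big|\widehat U_{i+1}(X_{t_{i+1}})+hf(t_i,X_{t_i},U(X_{t_i}))-U(X_{t_i})-Z(X_{t_i})\cdot\Delta W_i\big|^2,
$$

where $\Delta W_i=W_{t_{i+1}}-W_{t_i}$. Conditioning on $X_{t_i}$ gives

$$
L_i(U,Z)=\|P_h\widehat U_{i+1}+hf(t_i,\cdot,U)-U\|_{t_i}^2+(\text{a term independent of }U).\tag{3}
$$

*Exact training* takes $(\widehat U_i,\widehat Z_i)$ to minimize $L_i$. *Sampled training* minimizes the batch average $L_i^{(m)}$ instead. Our results hold for every measurable choice of global minimizers.

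### 2.3. Sampling methods

As in [2], a standard Gaussian vector $w=(w',w'',w''')\in\mathbb R^{3d}$ generates

$$
\eta=a+(b-a)\Phi(w'),\qquad W_{t_i}=\sqrt{t_i}\,w'',\qquad \Delta W_i=\sqrt h\,w''',
$$

where $\Phi$ is the Gaussian distribution function. An MC batch consists of $m$ independent copies of $w$. An RQMC batch is the image under $\Phi^{-1}$ of the first $m$ points of a nested scrambled Sobol' sequence. These points are individually uniform and have star discrepancy $O(m^{-1}\log^{3d}m)$ almost surely [13]. The batches of different steps may be arbitrarily dependent. A bar denotes the batch average.

We need the following version of the uniform quadrature bounds in [2, 3].

**Lemma 2.** *Fix $A'>0$. For the batch of step $i$ there is a random variable $D_i$ such that $|\overline H-\mathbb EH|\le D_i$ for every smooth $H$ with $|\partial^{\mathfrak u}H(w)|\le e^{A'|w|}$ for all $\mathfrak u\subset\{1,\dots,3d\}$. Moreover, $\mathbb ED_i\le Cm^{-1/2}$ for MC and $\mathbb ED_i\le C_\varepsilon m^{-1+\varepsilon}$ for RQMC.*

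*Proof.* For $s\in\mathbb R^{\mathfrak u}$, let $\pi_s\le e^{-|s|^2/2}$ and $\widehat\pi_s$ be the Gaussian and empirical measures of $\{w:w_k/s_k>1\text{ for }k\in\mathfrak u\}$. The expansion $H(w)=\sum_{\mathfrak u}\int_0^{w_{\mathfrak u}}\partial^{\mathfrak u}H(s,0)\,ds$ shows that we may take

$$
D_i=\sum_{\mathfrak u\ne\emptyset}\int_{\mathbb R^{\mathfrak u}}e^{A'|s|}\,|\widehat\pi_s-\pi_s|\,ds .
$$

For MC, $\mathbb E|\widehat\pi_s-\pi_s|\le(\pi_s/m)^{1/2}$. For RQMC it is at most $\min\{2\pi_s,Cm^{-1}\log^{3d}m\}\le C_\varepsilon\pi_s^{\varepsilon/2}m^{-1+\varepsilon}$. Integrating completes the proof. ∎

From now on $A'$ is a fixed constant, sufficiently large in terms of $A,\sigma,T$.

## 3. Total error of DBDP on exactly solvable problems

**Definition 2.** Problem (1) is *exactly solvable* if the functions $u_i=u(t_i,\cdot)$ satisfy

$$
u_i\in\mathcal N,\qquad u_i=P_hu_{i+1}+hf(t_i,\cdot,u_i)\qquad(0\le i<N).
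$$

Let $\mathcal P_N$ consist of the exactly solvable problems for which $f=f(t,x)$ is $1$-Lipschitz in $t$, $\|f(t,\cdot)\|_{C^{3d}}\le1$ and $\|g\|_{C^{3d}}\le1$.

By (3), exact training returns $\widehat U_i=u_i$ on an exactly solvable problem, provided that $h$ times the Lipschitz constant of $f$ in its last variable is less than one. Any error in $\widehat U_0$ is therefore caused by sampling. We begin with an elementary upper bound of the kind found in [4].

**Theorem 1.** *For all problems in $\mathcal P_N$, sampled training satisfies $\mathbb E\|\widehat U_0-u_0\|_0^2\le C4^Nm^{-1/2}$ under MC and $\mathbb E\|\widehat U_0-u_0\|_0^2\le C_\varepsilon4^Nm^{-1+\varepsilon}$ under RQMC.*

*Proof.* By Lemma 2, the generalization error satisfies

$$
\mathrm{gen}_i:=L_i(\widehat U_i,\widehat Z_i)-\min L_i\le2\sup|L_i^{(m)}-L_i|\le CD_i .
$$

Put $e_i=\|\widehat U_i-u_i\|_{t_i}$. The target $F=P_h\widehat U_{i+1}+hf(t_i,\cdot)$ is within $e_{i+1}$ of $u_i\in\mathcal N$. By (3), $\|\widehat U_i-F\|_{t_i}^2\le e_{i+1}^2+\mathrm{gen}_i$, so $e_i\le2e_{i+1}+\sqrt{\mathrm{gen}_i}$. Iterate from $e_N=0$ and apply Minkowski's inequality. ∎

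Our first main result shows that an exponential factor is necessary.

**Theorem 2.** *There are $c,p>0$ such that, for every sufficiently large $N$, some problem in $\mathcal P_N$ has the following property. For every $N^p\le m\le e^{cN}$, under both MC and RQMC,*

$$
\mathbb P\big[\|\widehat U_0-u_0\|_0^2\ge c\big]\ge1-1/N .
$$

The next statement follows at once from Theorems 1 and 2.

**Corollary 1.** *Fix $0<\varepsilon_0<c/2$. Let $m^*(N)$ be the least integer such that $\mathbb E\|\widehat U_0-u_0\|_0^2\le\varepsilon_0$ for all $m\ge m^*(N)$ and all problems in $\mathcal P_N$. Then $m^*(N)=e^{\Theta(N)}$ under both MC and RQMC. No bound $C(h+N^Bm^{-\alpha})$ with fixed $B,C,\alpha>0$ holds on these classes.*

Our second main result reverses the expected ranking of the two methods.

**Theorem 3.** *There are $c,p>0$ with the following property. For every sufficiently large $N$ and every $N^p\le m\le e^{cN}$, there is an exactly solvable problem, with $f$ and $g$ bounded by $2$ and $2$-Lipschitz in each variable, such that*

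$$
\mathbb P_{\mathrm{MC}}\big[\|\widehat U_0-u_0\|_0^2\le2h^2\big]\ge1-1/N,\qquad 
\mathbb P_{\mathrm{RQMC}}\big[\|\widehat U_0-u_0\|_0^2\ge c\big]\ge1-1/N .
$$

In both theorems, $c$ and $p$ do not depend on $\mathcal N'$. A larger network for the gradient only affects how large $N$ must be.

## 4. The analysis of error propagation

### 4.1. Generalization error at small scales

We will follow errors far smaller than $1/m$, so we need a generalization bound that scales with the data.

**Lemma 3.** *Suppose that the driver at step $i$ is a function $f_i(x)$. Suppose also that, for some $r>0$ and $|\kappa|\le R$,*

$$
|\partial^\alpha(\widehat U_{i+1}-\kappa)(x)|+h|\partial^\alpha f_i(x)|\le C_0re^{A|x|}\qquad(|\alpha|\le3d).
$$

*Then, with constants depending on $C_0$, all $(U,Z)\in\mathcal N\times\mathcal N'$ satisfy*

$$
\|U-\kappa\|_{t_i}^2+h\|Z\|_{t_i}^2\le C(r^2+L_i),\qquad |L_i^{(m)}-L_i|\le CD_i(r^2+L_i).\tag{4}
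$$

*If $D_i$ is below a sufficiently small constant and $F=P_h\widehat U_{i+1}+hf_i$, then*

$$
\|\widehat U_i-F\|_{t_i}^2\le\min_{U\in\mathcal N}\|U-F\|_{t_i}^2+CD_ir^2 .\tag{5}
$$

*Proof.* The left side of the first inequality in (4) is the second moment of $U(X_{t_i})-\kappa+Z(X_{t_i})\cdot\Delta W_i$. The rest of the residual has second moment $O(r^2)$, which proves that inequality.

By Lemma 1, the residual and its mixed derivatives in $w$ are bounded by

$$
C\big(r+\|U-\kappa\|_{t_i}+\sqrt h\,\|Z\|_{t_i}\big)e^{A'|w|/2}.
$$

Applying Lemma 2 to its square gives the second inequality.

Since $L_i^{(m)}(\widehat U_i,\widehat Z_i)\le L_i^{(m)}(\kappa,0)\le Cr^2$, (4) gives $L_i(\widehat U_i,\widehat Z_i)\le Cr^2$. If $U^*$ attains the minimum in (5), then also $L_i(U^*,\widehat Z_i)\le Cr^2$ by (3). At both pairs, the empirical and true losses differ by at most $CD_ir^2$. Comparing the two pairs proves (5). ∎

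### 4.2. Geometry of the network class

In Sections 4.2 and 4.3, functions are taken modulo constants. We first isolate a smooth part of $\mathcal K$.

**Lemma 4.** *There is a relatively open subset $\Gamma$ of $\mathcal K\setminus\{0\}$, invariant under nonzero scalar multiplication, whose subset $\Gamma'$ of functions of $x_1$ alone is nonempty. It has the following properties.*

*(a) $\Gamma$ is a smooth embedded manifold, with charts given by the network parameters other than the output bias. In these charts the hidden parameters lie in $(-R,R)$, the first-layer weights of $x_1$ are nonzero, and $\Gamma'$ is the set where the first-layer weights of $x_2,\dots,x_d$ vanish.*

*(b) For $V\in\Gamma'$ and every $t$, the tangent space $T_V\Gamma$ is the sum of $T_V\Gamma'$ and a space that is $\langle\cdot,\cdot\rangle_t$-orthogonal to all functions of $x_1$.*

*(c) For each $v\in\Gamma'$, the points $V\in\Gamma'$ with $T_V\Gamma\cap T_v\Gamma=\{0\}$ are dense in $\Gamma'$.*

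*Proof.* See Appendix B. ∎

Let $J_V^t$ be the $\langle\cdot,\cdot\rangle_t$-orthogonal projection onto $T_V\Gamma$.

**Lemma 5.** *Let $\Gamma_0\subset\Gamma$ be compact, and let $\Gamma_1\subset\Gamma$ be a compact neighborhood of it. There are $\rho_0,C>0$ such that the following holds for all $t\in[0,T]$. If $V\in\Gamma_0$ and $|F-V|_t,|F'-V|_t\le\rho\le\rho_0$, then $F$ has a unique nearest point $\Pi_tF$ in $\mathcal K$, this point lies in $\Gamma_1$, and*

$$
|U-\Pi_tF|_t^2\le2\big(|U-F|_t^2-|\Pi_tF-F|_t^2\big)\qquad(U\in\mathcal K),\tag{6}
$$

$$
|\Pi_tF-\Pi_tF'-J_V^t(F-F')|_t\le C\rho\,|F-F'|_t .\tag{7}
$$

*If $V\in\Gamma'$ and $F$ depends only on $x_1$, then $\Pi_tF\in\Gamma'$.*

*Proof.* Drop the index $t$. Taylor's formula in finitely many charts gives, uniformly in $t$,

$$
|(\mathrm{Id}-J_G)(U-G)|\le C|U-G|^2,\qquad \|J_G-J_{G'}\|\le C|G-G'|
$$

for $G,G'\in\Gamma_1$ and $U\in\mathcal K$. For $U$ near $G$ this uses the relative openness of $\Gamma$, and otherwise the first bound is trivial.

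For small $\rho_0$, all points of $\mathcal K$ within $2\rho_0$ of $\Gamma_0$ are interior to $\Gamma_1$. Hence a nearest point $G$ exists, and $\nu=F-G$ is normal with $|\nu|\le\rho$. Now

$$
|U-F|^2-|\nu|^2=|U-G|^2-2\langle\nu,U-G\rangle\ge(1-C\rho)|U-G|^2 ,
$$

which proves (6) and uniqueness.

Write likewise $F'=G'+\nu'$. Then $J_G(F-F')=J_G(G-G')-(J_G-J_{G'})\nu'$. Thus $G-G'=J_G(F-F')+O(\rho|G-G'|)$, which implies (7).

In the last assertion, the nearest point of $\Gamma'\cap\Gamma_1$ has a residual normal to $\Gamma$, by Lemma 4(b). The displayed inequality identifies this point with $\Pi_tF$. ∎

The projection is homogeneous: $\Pi_t(rF)=r\Pi_tF$. If the solution moves slowly along a path $\gamma$, repeated projection approximates the equation

$$
\dot V(s)=J^0_{V(s)}\dot\gamma(s).\tag{8}
$$

The following lemma provides paths along which the distance between $V$ and $\gamma$ keeps pace with a growing scale.

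**Lemma 6.** *There are $v\in\Gamma'$ and a compact set $\mathcal B\subset\Gamma'\setminus\{v\}$, with nonempty interior in $\Gamma'$, such that the following holds. For every $V(0)\in\mathcal B$, there are $\Lambda\in(1,2)$ and a smooth path $\gamma:[0,1]\to\Gamma'$ from $v$ to $\Lambda v$, constant near its endpoints, for which (8) has a solution in $\Gamma'$ with $V(1)/\Lambda\in\operatorname{int}\mathcal B$.*

*Proof.* See Appendix C. ∎

### 4.3. A recursion with two robust orbits

By Lemma 4(c), choose $V^*\in\operatorname{int}\mathcal B$ with $T_{V^*}\Gamma\cap T_v\Gamma=\{0\}$. Put $\varphi=V^*-v$. The key observation is that

$$
v+\varphi=V^*\in\mathcal K,\qquad -V^*+\varphi=-v\in\mathcal K .
$$

If the solution alternates between $v$ and $-V^*$, projection therefore does not remove the error $\varphi$. We will see that this error is attracting, so it follows slow geometric changes of scale. Alternation at amplitudes up to $h^2$ is compatible with a Lipschitz source. Above that amplitude we use Lemma 6.

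For small constants $\lambda\le1/10$ and $\tau\le T/8$, put $n_0=\lfloor\tau/h\rfloor$ and $n_1=\lceil N/2\rceil$. For $n_0\le i<N$, let $v_i=v$ if $i-n_0$ is even and $v_i=-V^*$ otherwise. Define $u_i=r_iv_i$, where

$$
r_{n_0}=h^2,\qquad r_{i+1}=\begin{cases}(1-\lambda)r_i,&n_0\le i<n_1,\\(1+\lambda/2)r_i,&n_1\le i<N-1.\end{cases}
$$

The second range is included for Theorem 3. For large $N$,

$$
r_{N-1}\le e^{-\lambda N/8}r_{n_0},\qquad r_{n_1}\le e^{-\lambda N/5}r_{N-1}.\tag{9}
$$

Write $F_i(U)=u_i+P_h(U-u_{i+1})$ and $S_i(U)=\Pi_{t_i}F_i(U)$. When actual functions are needed, $u_i$, $v_i$ and $\varphi$ denote the representatives vanishing at the origin.

**Proposition 1.** *There are $\lambda,\tau,\rho_1,c_1>0$, $p_0\ge2$ and a compact $\Gamma_0\subset\Gamma$ such that, for large $N$, the sequences extend to $0\le i<n_0$ with $r_{i+1}\le r_i\le2$ and $u_i/r_i\in\Gamma_0\cap\Gamma'$ there, and the following hold.*

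*(a) For every $k$ and all indices for which the terms are defined,*

$$
\|u_i\|_{C^k}\le C_kr_i,\qquad\|u_{i+1}-u_i\|_{C^k}\le C_kh,\qquad\|u_{i+1}-2u_i+u_{i-1}\|_{C^k}\le C_kh^2 .
$$

*(b) Let $\iota\in\{0,1\}$ and $n_1\le j<N$. Let $U_j\in\mathcal K$ satisfy*

$$
|U_j-u_j-\iota r_j\varphi|_{t_j}\le\rho_1r_j,\tag{10}
$$

*and choose $U_{j-1},U_{j-2},\ldots\in\mathcal K$ successively, subject to*

$$
|U_i-S_i(U_{i+1})|_{t_i}\le N^{-p_0}r_i .\tag{11}
$$

*At every stage, $|U_{i+1}|_{t_{i+1}}\le Cr_i$ and $F_i(U_{i+1})/r_i$ is within $\rho_0$ of $\Gamma_0$, so the next step is defined. At the end, $|U_0-u_0|_0\ge c_1$ if $\iota=1$, and $|U_0-u_0|_0\le h$ if $\iota=0$.*

*(c) If $\iota=0$ and $j=N-1$ in (b), then $|U_{n_1+1}-u_{n_1+1}|_{t_{n_1+1}}\le hr_{n_1+1}$.*

*Proof.* By continuous dependence, $\mathcal B$ is covered by finitely many compact sets, on each of which a single pair $(\gamma,\Lambda)$ from Lemma 6 works. Let $\Gamma_0$ be a compact neighborhood in $\Gamma$ of $\pm v$, $\pm V^*$, these paths, and the corresponding solutions of (8).

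*Step 1: the alternating phase.* For $i\ge n_0$, put $V_i=v_i+\iota\varphi$ and $\mathcal O_i=\{V\in\mathcal K:|V-V_i|_{t_i}\le\rho_1\}$. The rescaled recursion is

$$
\widetilde S_i(V)=\Pi_{t_i}\Big(v_i+\frac{r_{i+1}}{r_i}P_h(V-v_{i+1})\Big).
$$

For $V\in\mathcal O_{i+1}$, the argument is $V_i+(V-V_{i+1})+O(\lambda+h)$ by (2).

For either value of $\iota$, the tangent spaces at $V_i$ and $V_{i+1}$ are $T_v\Gamma$ and $T_{V^*}\Gamma$ in some order. By compactness, the cosine of the smallest angle between them is at most some $\vartheta<1$, for all $t\in[0,T]$.

Let $V,V'\in\mathcal O_{i+1}$. By (7) at $V_{i+1}$, the difference $V-V'$ is within $C\rho_1|V-V'|_{t_i}$ of $T_{V_{i+1}}\Gamma$. Applying (7) at $V_i$, together with (2), gives

$$
|\widetilde S_i(V)-\widetilde S_i(V')|_{t_i}\le\big(\vartheta+C(\rho_1+\lambda+h)\big)|V-V'|_{t_{i+1}},\qquad|\widetilde S_i(V_{i+1})-V_i|_{t_i}\le C(\lambda+h).
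$$

Choose $\rho_1$ small, and then $\lambda$ much smaller. For large $N$ the contraction factor is at most a constant $\vartheta'<1$, and every sequence satisfying (10) and (11) stays in $r_i\mathcal O_i\subset r_i\Gamma_0$. We also require $\mathcal O_{n_0}\cap\Gamma'\subset\mathcal B$ when $\iota=1$.

Define a reference orbit by $G_i=S_i(G_{i+1})$. For $\iota=0$ take $G_i=u_i$. For $\iota=1$ start from $G_{n_1}=u_{n_1}+r_{n_1}\varphi$; this orbit stays in $\Gamma'$ by Lemma 5. After $l$ steps in common with $(U_i)$,

$$
|U_i-G_i|_{t_i}\le\Big(2\rho_1(\vartheta')^{l}+\frac{N^{-p_0}}{1-\vartheta'}\Big)r_i .
$$

This proves (c), and it gives $|U_{n_0}-G_{n_0}|_{t_{n_0}}\le CN^{-p_0}$.

*Step 2: the cycles.* We continue $u_i$ using the deterministic reference orbit for $\iota=1$. Suppose that the current solution value is $rv$ and the current reference value lies in $r\mathcal B$. This holds at index $n_0$ with $r=h^2$.

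If $r<1$, choose the corresponding pair $(\gamma,\Lambda)$ from the finite family. Let

$$
M=M_0+\lceil c_2\sqrt r/h\rceil,
$$

with constants $M_0,c_2$ chosen below. For the next $M$ backward steps, put $r_i=r$ and let $u_i$ run through $r\gamma(l/M)$, $l=1,\dots,M$. By (2) and (7), the reference values divided by $r$ satisfy

$$
V^{(l+1)}=V^{(l)}+M^{-1}J^0_{V^{(l)}}\dot\gamma(l/M)+O(h+M^{-2}+\tau/M)
$$

while they remain in $\Gamma_0$. The last error comes from replacing $J^{t_i}$ by $J^0$.

The map $V\mapsto J_V^0$ is Lipschitz on $\Gamma_0$. If $Mh\le\tau$, Gronwall's inequality shows that these values stay within $C(\tau+1/M_0)$ of the solution of (8). Fix $\tau$ small and $M_0$ large. Then they do remain in $\Gamma_0$, and they end in $\Lambda\mathcal B$. We can therefore repeat the construction with $\Lambda r$ in place of $r$.

The scales grow geometrically, so $r\in[1,2)$ is reached after $O(\log N)$ cycles. Their total duration is at most $CM_0h\log N+Cc_2$. This is below $\tau/2$ if $c_2$ is small and $N$ is large.

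For the remaining steps, keep $r_i=r$ and $u_i=rv$. Each such step moves $G_i/r$ by $O(h)$, for a total of $O(\tau)$. Thus, if $\tau$ was chosen small enough, $|G_0-u_0|_0\ge2c_1$ with $c_1=\frac14\operatorname{dist}(v,\mathcal B)$.

*Step 3: perturbations during the cycles.* Take either reference orbit, and let $i<n_0$. Suppose that $|U_{i+1}-G_{i+1}|_{t_{i+1}}\le h^3$. Since $r_i\ge h^2$, both rescaled targets are within $C(1/M+h)$ of $G_{i+1}/r_i$, where $1/M$ is read as zero after the last cycle. By (7) and the contraction property of $P_h$,

$$
|U_i-G_i|_{t_i}\le\big(1+C(1/M+h)\big)|U_{i+1}-G_{i+1}|_{t_{i+1}}+2N^{-p_0}.
$$

The product of these factors is bounded over each cycle and over the remaining steps. Their total product is therefore at most $N^C$, with $C$ independent of $p_0$. For large $p_0$, induction gives $|U_i-G_i|_{t_i}\le h^3$ for all $i\le n_0$. This proves (b).

*Step 4: regularity.* Each path $\gamma$ has bounded first and second derivatives with values in $C^k$. Indeed, differentiating a first-layer weight produces a factor $x_1$ together with a derivative of that neuron's activation. This derivative decays exponentially in $|x_1|$, because the weight is nonzero.

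Within a cycle, the first differences are thus $O(r/M)=O(h)$ and the second differences are $O(r/M^2)=O(h^2)$. The first and last increments of a cycle are $O(h^2)$, since $\dot\gamma$ vanishes at the endpoints. In the alternating phase, every $u_i$ is $O(h^2)$. This proves (a). ∎

### 4.4. From the recursion to the trained networks

Multiply all $u_i$ and $r_i$ by a small constant $c_0$, keeping the same notation. By homogeneity, Proposition 1 remains valid, with $c_1$ and the two difference bounds multiplied by $c_0$. Members of a compact subset of $\Gamma$ have representations with bounded output weights. Hence $u_i\in\mathcal N$ if $c_0$ is small. Put $K=3d+6$.

**Lemma 7.** *If $c_0$ is small and $g=g(x_1)$ is smooth with $\|g\|_{C^K}\le c_0h^2$, then there is $f^0(t,x_1)$ such that $(f^0,g)\in\mathcal P_N$ and $u(t_i,\cdot)=u_i$ for $i<N$. Moreover, $|u|\le Cr_{n_1}$ on $[t_{n_1-1},t_{n_1+1}]\times\mathbb R^d$.*

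*Proof.* Put $u_N=g$. Let $u$ be the piecewise cubic Hermite interpolant in time with values $u_i$ and slopes

$$
\dot u_i=h^{-1}(P_hu_{i+1}-u_i)-\mathscr Au_i\quad(i<N),\qquad \dot u_N=h^{-1}(u_N-u_{N-1}).
$$

Set $f^0=-\partial_tu-\mathscr Au$. Then $u$ solves (1), and $hf^0(t_i,\cdot)=u_i-P_hu_{i+1}$.

By Proposition 1(a) and Dynkin's formula, both endpoint slopes on each interval are within $O(c_0h)$ of the difference quotient, in $C^{K-4}$. Thus $u,\partial_tu,\partial_t^2u$ are $O(c_0)$ in $C^{K-4}$, and $f^0,\partial_tf^0$ are $O(c_0)$ in $C^{3d}$. The last claim holds because $u_i$ and $h\dot u_i$ are $O(r_{n_1})$ for $|i-n_1|\le1$. ∎

Let $\kappa_i$ be the mean of $\widehat U_i-u_i$ under the law of $X_{t_i}$.

**Lemma 8.** *Let $c_0$ be small and $N$ large. Suppose that all $D_i\le N^{-2p_0-1}$, that $\widehat U_j$ satisfies (10), and that $|\kappa_j|\le R/4$. For as long as the subsequent steps use the driver $f^0$, the trained networks satisfy (11), and $|\kappa_i-\kappa_{i+1}|\le Cr_i\sqrt{D_i}$.*

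*Proof.* We use backward induction. The bounds for the earlier steps give $|\kappa_{i+1}|\le R/2$. By Proposition 1 and Lemma 1, Lemma 3 applies with $r=r_i$ and $\kappa=\kappa_{i+1}$. Its target is $F=F_i(\widehat U_{i+1})$.

Let $U^*$ be the representative of $\Pi_{t_i}F$ with the same mean as $F$. Since $U^*/r_i\in\Gamma_1$, it has output weights $O(r_i)$ and output bias $\kappa_{i+1}+O(r_i)$. As $r_i\le2c_0$, it belongs to $\mathcal N$. Splitting (5) into mean and variance and using (6), we obtain

$$
(\kappa_i-\kappa_{i+1})^2+\tfrac12|\widehat U_i-U^*|_{t_i}^2\le CD_ir_i^2 .
$$

This proves both claims. ∎

### 4.5. The lower bound for both sampling methods

Put $\delta=\exp(-\lambda N/(32K+16))$. By rescaling a fixed bump, choose a smooth function $\omega(x_1)\ge0$ with period $\delta$ and mean one, supported on an interval of length $\delta^2$ in each period. Then

$$
\|\omega\|_{C^K}\le C\delta^{-2K-1}=Ce^{\lambda N/16}.
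$$

The first coordinate of $X_T$ has a density of bounded variation. A union bound therefore gives, for both methods,

$$
\mathbb P\big[\omega(X_T)\ne0\text{ at some point of the batch of step }N-1\big]\le Cm\delta .\tag{12}
$$

The function $\omega-1$ has a primitive bounded by $\delta$. Integration by parts against the heat kernel gives, for $\phi\in\{1,\varphi\}$ and large $N$,

$$
\|P_h(\phi\omega)-P_h\phi\|_{C^{3d}}\le C\delta h^{-(3d+1)/2}\le\sqrt\delta .\tag{13}
$$

*Proof of Theorem 2.* Take $g=-r_{N-1}\varphi\omega$. By (9), Lemma 7 applies. Consider the event that all $D_i\le N^{-2p_0-1}$ and that $\omega(X_T)$ vanishes on the batch of step $N-1$. By Lemma 2 and (12), its complement has probability at most

$$
CN^{2p_0+2}m^{-1/2}+Cm\delta .
$$

This is at most $1/N$ in the stated range, if $p$ is large and $c$ is small.

On this event, the empirical loss at step $N-1$ is unchanged when $\widehat U_N$ is replaced by zero. By (13), its source term satisfies

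$$
hf^0(t_{N-1},\cdot)=u_{N-1}-P_hg=r_{N-1}\big(v_{N-1}+\varphi+O(h)\big)\quad\text{in }C^{3d}.
$$

Since $r_{N-1}(v_{N-1}+\varphi)\in\mathcal N$, Lemma 3 with $\kappa=0$ gives

$$
\|\widehat U_{N-1}-u_{N-1}-r_{N-1}\varphi\|_{t_{N-1}}\le Cr_{N-1}\big(h+\sqrt{D_{N-1}}\big).
$$

Thus (10) holds with $\iota=1$, and $\kappa_{N-1}=O(r_{N-1})$. Lemma 8 and Proposition 1(b) yield $\|\widehat U_0-u_0\|_0\ge c_1$. ∎

This is consistent with the decomposition in [2]. Let $\mathrm{app}_i$ be the squared distance from the target of step $i$ to $\mathcal N$. The triangle inequality gives

$$
\|\widehat U_0-u_0\|_0^2\le N\sum_i(\mathrm{app}_i+\mathrm{gen}_i).
$$

On the event above, $N\sum_i\mathrm{gen}_i\to0$. Hence $N\sum_i\mathrm{app}_i$, which is zero under exact training, is bounded away from zero under sampled training.

### 4.6. Monte Carlo can outperform quasi-Monte Carlo

In this construction, the first regression leaves a mean error whose size depends on the sampling method. The following steps nearly preserve this mean and shrink the rest of the error. The nonlinearity then uses the mean to select one of the two orbits.

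*Proof of Theorem 3.* Throughout, $p$ is large and $c$ is small. Write $n=n_1$, $r=r_{N-1}$ and $\beta=rm^{-0.2}$. By (9), $r_n/\beta\le e^{-\lambda N/10}$. Set

$$
g(x)=rm^{0.4}\cos(Nx_1)-\beta\omega(x_1).
$$

By (9), Lemma 7 applies and provides $f^0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[1/2,3/2]$ and vanishes outside $[1/4,2]$. Define

$$
f(t,x,y)=f^0(t,x)+\frac{r_n}{h}\Big(1-\frac{|t-t_n|}{h}\Big)_+\varphi(x)\,\chi(y/\beta).
$$

The added term and its Lipschitz constants tend to zero. It vanishes along the solution from Lemma 7, because $Cr_n<\beta/4$. Hence the problem is exactly solvable with the same solution. The added term enters the scheme only at step $n$.

By Lemma 2, (12), Gaussian tail bounds and the Berry–Esseen theorem, the following hold together with probability at least $1-1/N$:

- All $D_i\le m^{-0.45}$, and under RQMC also $D_{N-1}\le m^{-0.9}$.
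- The function $\omega(X_T)$ vanishes on the batch of step $N-1$.
- All points in the batch of step $n$ satisfy $|w|\le\sqrt N$.
- Under MC, the average of $\cos(NX_{T,1})$ over the batch of step $N-1$ has absolute value at least $m^{-0.55}$.

For the last item, the summands are bounded and their variance tends to $1/2$, so the failure probability is $O(m^{-0.05})$. We work on this event.

*Step 1: the first regression.* Write $X=X_{t_{N-1}}$. On the batch,

$$
g(X_T)+hf^0(t_{N-1},X)=u_{N-1}(X)+\beta+rm^{0.4}\xi,
$$

where

$$
\xi=\cos(NX_{T,1})-P_h[\cos(Nx_1)](X)+m^{-0.6}(P_h\omega-1)(X).
$$

The last two functions have $C^{3d}$ norm at most $1/m$. This follows from (13) and from the damping factor $e^{-\sigma^2TN/2}$ that $P_h$ applies to the cosine.

Holding the trained networks fixed, put

$$
H=(\widehat U_{N-1}-u_{N-1}-\beta)(X)+\widehat Z_{N-1}(X)\cdot\Delta W_{N-1},\qquad\|H\|^2=\mathbb EH^2 .
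$$

Comparison with the pair $(u_{N-1}+\beta,0)$ gives $\overline{H^2}\le2rm^{0.4}\,\overline{H\xi}$. Conditioning on $X$ and Gaussian integration by parts give $|\mathbb E[H\xi]|\le C\|H\|/m$. With $D=D_{N-1}$, Lemmas 1 and 2 bound the quadrature errors of $H$, $H^2$ and $H\xi$ by $CD\|H\|$, $CD\|H\|^2$ and $CN^{3d}D\|H\|$, respectively. It follows that

$$
\|H\|\le Crm^{0.4}(N^{3d}D+1/m).
$$

This is at most $rm^{-0.04}$ for both methods, so (10) holds with $j=N-1$ and $\iota=0$.

We have $\kappa_{N-1}-\beta=\mathbb EH$. Under RQMC, the same bound gives $|\kappa_{N-1}-\beta|\le rm^{-0.4}=o(\beta)$.

Under MC, we use that $\widehat U_{N-1}/r\in\Gamma_0$ modulo constants, and that the mean of $\widehat U_{N-1}$ is $O(r)$. This network therefore has a representation with output layer $O(r)$, and small constants may be added to it within $\mathcal N$. Optimality gives $\overline H=rm^{0.4}\overline\xi$. Consequently,

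$$
|\kappa_{N-1}-\beta|\ge rm^{0.4}(m^{-0.55}-2/m)-Crm^{-0.49}\ge\tfrac12\beta m^{0.05}.
$$

*Step 2: transport of the mean.* Apply Lemma 8 down to index $n+1$, and put $\kappa=\kappa_{n+1}$. The scales decrease geometrically along these steps, so

$$
|\kappa-\kappa_{N-1}|\le Crm^{-0.225}=o(\beta).
$$

Let $\iota=1$ for RQMC and $\iota=0$ for MC. By Step 1,

$$
\chi(y/\beta)=\iota\qquad\text{whenever }|y-\kappa|\le\beta/4 .\tag{14}
$$

Also $|\kappa|\le Cr$, and Proposition 1(c) gives $\|\widehat U_{n+1}-u_{n+1}-\kappa\|_{t_{n+1}}\le hr_{n+1}$.

*Step 3: the nonlinear step.* Let $\widetilde L^{(m)}$ be the empirical loss of step $n$ with $\chi$ replaced by the constant $\iota$. Lemma 3 applies to it with scale $r_n$.

The residuals of $L_n^{(m)}$ and $\widetilde L^{(m)}$ differ by at most $Cr_n$, and both losses are $O(r_n^2)$ at $(\kappa,0)$. Thus a minimizer $(U,Z)$ of either loss has $\widetilde L^{(m)}(U,Z)\le Cr_n^2$. By (4), $\|U-\kappa\|_{t_n}\le Cr_n$. Lemma 1 then gives

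$$
|U-\kappa|\le Cr_ne^{C\sqrt N}\le\beta/4
$$

at all batch points. By (14), the two losses agree at the minimizers of either one. They therefore have the same minimizers.

The target of $\widetilde L^{(m)}$ is within $hr_{n+1}$ of $u_n+\iota r_n\varphi+\kappa\in\mathcal N$. Hence (5) gives

$$
\|\widehat U_n-u_n-\iota r_n\varphi-\kappa\|_{t_n}\le Cr_n\big(h+\sqrt{D_n}\big).
$$

Now apply Lemma 8 and Proposition 1(b) with $j=n$. Under RQMC, $\|\widehat U_0-u_0\|_0\ge c_1$. Under MC, $|\widehat U_0-u_0|_0\le h$ and $|\kappa_0|\le Cr+CNm^{-0.225}\le h$, so $\|\widehat U_0-u_0\|_0^2\le2h^2$. ∎

## 5. Conclusion

We studied how far the one-step generalization bounds for DBDP control the computed solution. For every fixed tanh architecture, the worst-case batch size on the exactly solvable class $\mathcal P_N$ is $e^{\Theta(N)}$, under both MC and RQMC. With a nonlinear driver, RQMC can fail where MC succeeds. In both cases, sampling changes the later approximation errors. A guarantee polynomial in $N$ therefore needs an assumption beyond the accuracy of exact training, or a different scheme.

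The examples are adversarial and do not conflict with the gains of RQMC reported in the experiments of [2]. They do not cover batches smaller than $N^p$, architectures growing with $N$, or the multistep scheme of [5]. The best exponential rate in Corollary 1 remains open.

## Appendix A. Proof of Lemma 1

Translate the input by $x_0\in\mathbb R^d$. A first-layer neuron with weight vector $w$ becomes

$$
z\mapsto\frac{\tanh(w\cdot z)+\varsigma}{1+\varsigma\tanh(w\cdot z)},\qquad\varsigma\in[-1,1].
$$

Normalize the output layer to a unit vector. Up to a scalar, every translate is then of the form $F(z,\theta)$, with $\theta$ in a fixed compact real set $\Theta$. For a small open polydisc $\mathbb D\subset\mathbb C^d$ around zero, $F$ is holomorphic near $\overline{\mathbb D}\times\Theta$.

We use the following division theorem [14, Chapter II, Section D]. Let $F_1,\dots,F_k$ generate an ideal of holomorphic germs at $\theta_0$, and let $\Omega$ be a neighborhood of $\theta_0$. There are a smaller neighborhood and a constant $C$ such that every bounded holomorphic $G$ on $\Omega$ with germ in the ideal equals $\sum_jG_jF_j$ there, with $|G_j|\le C\sup_\Omega|G|$.

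The ring of germs is Noetherian. Hence the ideal generated by all $F(z,\cdot)$, $z\in\mathbb D$, is generated by finitely many of them. The division theorem and the compactness of $\Theta$ give finitely many points $z_j\in\mathbb D$ with

$$
\sup_{\mathbb D}|F(\cdot,\theta)|\le C\max_j|F(z_j,\theta)|\qquad(\theta\in\Theta).
$$

Normalize the nonzero functions $F(\cdot,\theta)$ to have supremum one. They form a normal family, and the inequality shows that none of its limits is identically zero.

Choose $\varrho<(b-a)/2$ such that the real ball $B_{2\varrho}$ lies in $\mathbb D$. A nonzero holomorphic function cannot vanish on $B_\varrho$, so

$$
\sup_{\mathbb D}|F(\cdot,\theta)|\le C\|F(\cdot,\theta)\|_{L^2(B_\varrho)} .
$$

For $V\in\mathcal K$, put $\mathcal M(x)=\sup_{x+\mathbb D}|V|$. The last inequality gives $\mathcal M(x')\le C\mathcal M(x)$ whenever $|x'-x|\le\varrho$. It also gives $\mathcal M\le C\|V\|_0$ at the center of the cube. Iterating along a segment yields $\mathcal M(x)\le Ce^{A|x|}\|V\|_0$, and Cauchy's estimates finish the proof. ∎

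## Appendix B. Proof of Lemma 4

Let $\Psi(\theta)$, $\theta\in\mathbb R^q$, be the network with the given hidden layers and one input, with the output bias omitted. Regard it as an element of $L^2[a,b]$ modulo constants. Call $\theta$ *generic* if its entries are linearly independent over $\mathbb Q$. Call two parameters *equivalent* if they differ by permutations and sign changes of hidden neurons. We use two known results.

1. Two generic parameters with the same image under $\Psi$ are equivalent. This follows from Fefferman's identifiability theorem [15], as stated in [16, Section I], after adding suitable nonzero output biases and applying tanh to the outputs.
2. A globally subanalytic set of dimension $q$ is a $q$-dimensional $C^1$ manifold near each of its points outside a subanalytic subset of smaller dimension [17, Section 4].

*Step 1: one input.* The derivative $\Psi'$ has rank $q$ almost everywhere. Otherwise, analyticity would make its maximal rank less than $q$. The constant rank theorem and Fubini's theorem would then give a fiber with infinitely many generic points, contrary to the first result.

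Put $R'=R(1+d\max\{|a|,|b|\})$. Let $\mathcal Q$ be the set of parameters with hidden entries in $[-R',R']$ and arbitrary output weights. By Lemma 1, the unit vectors of the cone $\Psi(\mathcal Q)-\Psi(\mathcal Q)$ form a precompact set. Some finite-rank orthogonal projection $\Xi$ is therefore bi-Lipschitz on $\Psi(\mathcal Q)$.

The map $\Xi\Psi$ is linear in the output weights and analytic in the bounded hidden parameters. Hence $\Xi\Psi(\mathcal Q)$ is globally subanalytic of dimension $q$. By the second result and invariance of domain, there is an open ball $O$ on which $\Psi$ is an embedding and whose image is relatively open in $\Psi(\mathcal Q)$. We may choose it so that the hidden parameters are nonzero and lie in $(-R,R)$, and so that $0\notin\Psi(O)$.

Every $\theta\in\mathcal Q$ with $\Psi(\theta)\in\Psi(O)$ is equivalent to $\theta^\sharp=(\Psi|_O)^{-1}\Psi(\theta)$. Indeed, $\theta\mapsto\theta^\sharp$ is continuous, and it is a local diffeomorphism almost everywhere. So $\theta$ and $\theta^\sharp$ are both generic for almost every such $\theta$. The claim follows from the first result and continuity, since there are finitely many symmetries.

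*Step 2: several inputs.* Describe a member of $\mathcal K$ by $(\theta,B)$, where $B$ contains the first-layer weights of $x'=(x_2,\dots,x_d)$. For fixed $x'\in[a,b]^{d-1}$, it is the one-input network with parameter $\theta+Bx'\in\mathcal Q$, where only the first-layer biases are shifted.

Fix $\theta_0\in O$, and suppose that networks with parameters $(\theta_l,B_l)$ converge to $\Psi(\theta_0)$ in $\mathcal K$. By Lemma 1, the convergence is uniform on the cube, modulo constants. By Step 1, $\theta_l+B_lx'$ approaches the finite equivalence class of $\theta_0$, uniformly in $x'$. The cube is connected, so after applying a symmetry to each network we have $(\theta_l,B_l)\to(\theta_0,0)$.

At a point $(\theta,0)$ with $\theta\in O$, the parameter derivatives are

$$
\xi_1(x_1)+\sum_{k\ge2}x_k\xi_k(x_1).\tag{B.1}
$$

Here $\xi_1$ ranges over the image of $\Psi'(\theta)$, and the other $\xi_k$ range over the span of the derivatives in the first-layer biases. The parametrization is therefore an immersion at $(\theta_0,0)$. By the preceding paragraph, it is a chart for a relatively open neighborhood of $\Psi(\theta_0)$ in $\mathcal K$.

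Take this neighborhood small, and let $\Gamma$ be the union of its nonzero multiples. Since $\Psi$ is injective on $O$, a network in the chart is independent of $x'$ exactly when $B=0$. This proves (a). For (b), replace $x_k$ by $x_k-\mathbb EX_{t,k}$ in (B.1) and use the independence of the coordinates of $X_t$.

*Step 3: transversality.* Let $v=\Psi(\theta)\in\Gamma'$. The space $T_v\Gamma'$ consists of bounded analytic functions on $\mathbb R$. Choose a basis $\zeta_1,\dots,\zeta_q$ vanishing at zero to distinct orders $k_j\ge1$.

Let $\theta_\epsilon$ be obtained by multiplying the first-layer weights by $\epsilon>0$. The image of $\Psi'(\theta_\epsilon)$ has the basis $\epsilon^{-k_j}\zeta_j(\epsilon x_1)$. As $\epsilon\to0$, these functions converge locally uniformly to nonzero multiples of $x_1^{k_j}$.

No nonconstant polynomial belongs to $T_v\Gamma'$. Hence the combined derivative $[\Psi'(\theta),\Psi'(\theta')]$ has rank $2q$ for $\theta'=\theta_\epsilon$ with small $\epsilon$. By analyticity, this holds for a dense set of $\theta'$. Thus $T_V\Gamma'\cap T_v\Gamma'=\{0\}$ for a dense set of $V\in\Gamma'$.

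For such $V$, compare the coefficients in (B.1) of a vector in $T_V\Gamma\cap T_v\Gamma$. All $\xi_k$ must be constant. Those with $k\ge2$ vanish at infinity, so they are zero. The vector is therefore zero modulo constants, which proves (c). ∎

## Appendix C. Proof of Lemma 6

We work on $\Gamma'$ with the inner product at time zero. By Lemma 4(b), $J_V$ acts in (8) as the projection onto $T_V\Gamma'$. Let $\mathrm{II}$ be the second fundamental form of $\Gamma'$.

By Lemma 4(c), the tangent spaces are not locally constant. We can therefore choose $v$ with $\mathrm{II}_v\ne0$. On $T_v\Gamma'$, define the quartic form $Q(y)=|\mathrm{II}_v(y,y)|^2$. By Sard's theorem, choose a regular value $Q_*$ of its restriction to the unit sphere, strictly between zero and its maximum there.

Near a point $\gamma\in\Gamma'$, use the coordinate $y=J_\gamma(V-\gamma)$, so that

$$
V=\gamma+y+\tfrac12\mathrm{II}(y,y)+O(|y|^3).
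$$

For small $\ell>0$, let $\mathcal B$ be given in the coordinate at $v$ by

$$
\ell^2\le|y|\le2\ell^2,\qquad Q(y/|y|)\ge Q_* .
$$

*Step 1: the equation for $y$.* Let $V$ solve (8), and let $z$ be a unit tangent vector at $\gamma$. Differentiating the definition of $y$ gives

$$
\langle\dot y,z\rangle=\big\langle V-\gamma,\mathrm{II}(\dot\gamma,z)\big\rangle-\big\langle(\mathrm{Id}-J_V)\dot\gamma,(\mathrm{Id}-J_V)z\big\rangle .
$$

Since $(\mathrm{Id}-J_V)z=-\mathrm{II}(y,z)+O(|y|^2)$, the covariant derivative of $y$ is determined by

$$
\langle\dot y,z\rangle=\tfrac12\langle\mathrm{II}(y,y),\mathrm{II}(\dot\gamma,z)\rangle-\langle\mathrm{II}(y,\dot\gamma),\mathrm{II}(y,z)\rangle+O(|y|^3|\dot\gamma|).\tag{C.1}
$$

This holds uniformly for $\gamma$ in a compact set. In particular, if $y$ starts small, the solution exists along a path of bounded length in that set, and $y$ differs from its parallel transport by $O(|y|^2)$.

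*Step 2: the path.* Take an initial value in $\mathcal B$ with coordinate $y$, and put $\zeta=y/|y|$. Let $\alpha:[0,\ell]\to\Gamma'$ be the geodesic from $v$ with initial velocity $-\zeta$. For $\Lambda\in[1,2]$, concatenate four paths:

1. the geodesic $\alpha$;
2. the ray from $\alpha(\ell)$ to $2\alpha(\ell)$;
3. the curve $2\alpha$, traversed backward;
4. the ray from $2v$ to $\Lambda v$.

Since $\Gamma'$ is a cone, tangent spaces are constant along rays, and $\mathrm{II}$ vanishes when one argument is radial. Parallel transport along $2\alpha$ equals that along $\alpha$. The total parallel transport is thus the identity, and the two rays contribute only $O(|y|^3)$ in (C.1).

We have $\langle\nabla Q(\zeta),z\rangle=4\langle\mathrm{II}_v(\zeta,\zeta),\mathrm{II}_v(\zeta,z)\rangle$. The first path therefore contributes

$$
\frac\ell8|y|^2\nabla Q(\zeta)+O(\ell^2|y|^2+|y|^3).
$$

On the third path, the second fundamental form is halved, the length is doubled and the direction is reversed. Its leading contribution is $-1/2$ times that of the first path. The final coordinate is

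$$
y^+=y+\frac{\ell}{16}|y|^2\big(\nabla Q(\zeta)+O(\ell)\big),\tag{C.2}
$$

uniformly in the initial value and in $\Lambda$.

*Step 3: return to $\mathcal B$.* Since $\langle\nabla Q(\zeta),\zeta\rangle=4Q(\zeta)\ge4Q_*$, (C.2) gives $|y|<|y^+|<2|y|$ for small $\ell$. With $\nabla_S$ denoting the spherical gradient, it also gives

$$
Q(y^+/|y^+|)=Q(\zeta)+\frac{\ell|y|}{16}\big(|\nabla_SQ(\zeta)|^2+O(\ell)\big).
$$

The spherical gradient is bounded away from zero where $Q$ is close to $Q_*$. On the rest of $\mathcal B$, $Q(\zeta)$ exceeds $Q_*$ by a fixed amount. Hence $Q(y^+/|y^+|)>Q_*$ for small $\ell$.

The coordinate of $V(1)/\Lambda$ at $v$ is $y^+/\Lambda$. Its length is continuous in $\Lambda$, greater than $|y|$ at $\Lambda=1$, and less than $|y|$ at $\Lambda=2$. Some $\Lambda\in(1,2)$ therefore puts this length in $(\ell^2,2\ell^2)$, and then $V(1)/\Lambda\in\operatorname{int}\mathcal B$.

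Equation (8) is invariant under reparametrization. We may thus make the path constant near its corners and endpoints, which also makes it smooth. ∎

## References

[1] C. Huré, H. Pham, X. Warin, Deep backward schemes for high-dimensional nonlinear PDEs, Math. Comp. 89 (2020) 1547–1579.

[2] D. Ouyang, J. Xiao, X. Wang, Generalization error analysis of deep backward dynamic programming for solving nonlinear PDEs, arXiv:2407.14566 (2024).

[3] J. Xiao, F. Fu, X. Wang, Deep learning based on randomized quasi-Monte Carlo method for solving linear Kolmogorov partial differential equation, arXiv:2310.18100 (2023).

[4] D. Z. Zanger, Quantitative error estimates for a least-squares Monte Carlo algorithm for American option pricing, Finance Stoch. 17 (2013) 503–534.

[5] M. Germain, H. Pham, X. Warin, Approximation error analysis of some deep backward schemes for nonlinear PDEs, SIAM J. Sci. Comput. 44 (2022) A28–A56.

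[6] J. N. Tsitsiklis, B. Van Roy, An analysis of temporal-difference learning with function approximation, IEEE Trans. Automat. Control 42 (1997) 674–690.

[7] R. Wang, D. P. Foster, S. M. Kakade, What are the statistical limits of offline RL with linear function approximation?, ICLR (2021).

[8] A. Javeed, J. Milz, Sampling error in time-discretized stochastic optimal control, arXiv:2611.31632 (2026).

[9] E. Novak, Deterministic and Stochastic Error Bounds in Numerical Analysis, Lecture Notes in Math. 1349, Springer, 1988.

[10] A. S. Lewis, J. Malick, Alternating projections on manifolds, Math. Oper. Res. 33 (2008) 216–234.

[11] C. Lubich, On variational approximations in quantum molecular dynamics, Math. Comp. 74 (2005) 765–779.

[12] C. Fefferman, R. Narasimhan, Bernstein's inequality and the resolution of spaces of analytic functions, Duke Math. J. 81 (1995) 77–98.

[13] A. B. Owen, Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences, in: Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing, Springer, 1995, pp. 299–317.

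[14] R. C. Gunning, H. Rossi, Analytic Functions of Several Complex Variables, Prentice-Hall, 1965.

[15] C. Fefferman, Reconstructing a neural net from its output, Rev. Mat. Iberoamericana 10 (1994) 507–555.

[16] V. Vlačić, H. Bölcskei, Neural network identifiability for a family of sigmoidal nonlinearities, arXiv:1906.06994 (2019).

[17] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.
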